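\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times,natbib,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}

\title{Optimal sample sizes for sequential federated learning,\\ with and without communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential federated learning, each data site decides how many observations to use, and the local results are merged into a confidence set of prescribed size for a common parameter. We determine how many observations such a set requires, and how many more are needed when the sites cannot communicate while they sample. For generalized linear models with heterogeneous sites and any bounded convex shape of confidence set, we find the exact leading constant of the smallest expected sample size over all adaptive designs, stopping rules and estimators. One exchange after a pilot study attains it. Without communication, the optimal constant is the arithmetic mean of the constants that the sites would have on their own, under an explicit condition on the confidence level and the dimension. A single local stopping rule attains this mean for every federation. In normal linear models both results hold in finite samples, up to rounding. To extend local stopping to one-sided requirements, we also prove that the Gaussian probability of any convex set, in any dimension, is concave in the information matrix wherever that probability is at least $5/6$.
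\end{abstract}

\noindent{Keywords:}
Adaptive sampling; Communication; Fixed-size confidence set; Gaussian inequality; Optimal design

\section{Introduction}

When hospitals or other data holders study a common parameter without pooling their records, it is natural to prescribe the accuracy of the final result and let the sample sizes depend on the data. \citet{wang} proposed a method of this kind for generalized linear models. The required precision is divided into shares, each site samples until it has supplied its share, and the estimates are merged once. Following \citet{chow}, they call the method efficient because its sample size is asymptotically the one that the same rule would use if the information matrices were known. This leaves open whether another design, stopping rule or confidence set could use fewer observations, and whether the sites lose anything by working in isolation. In addition, their proof takes the largest eigenvalue of the covariance matrix to be the same at all sites. Section 3 shows that coverage can fail otherwise.

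For a normal mean with known variance, \citet{stein} solved the problem of the smallest expected sample size for an interval of fixed length. The multiparameter literature has mainly analyzed particular stopping rules along a given design \citep{gleser,albert,chang}. \citet{li} obtain asymptotically optimal adaptive designs for a single experimenter with a given criterion, and \citet{huang} study the incentives of agents who choose their own designs. Closest to the communication question, \citet{shah} determine up to constant factors the cost of local stopping when workers estimate disjoint sets of bounded means. We know of no sharp bound for a common vector parameter, where a site can be informative in some directions and weak in others.

In this paper, we give sharp bounds with and without communication, and procedures that attain them. The lower bounds allow arbitrary adaptive sampling and arbitrary use of the pooled data at the end. The optimal rules measure an information matrix by the inverse squared radius of the best confidence set that it supports. For Euclidean balls, this is closely related to the spherical regions of \citet{gleser} and to distance optimality \citep{sinha,liski}. This measure is superadditive across sites, a fact that we derive from the Gaussian (B)-inequality \citep{cfm,ammari}. That inequality does not cover one-sided confidence bounds, for which we prove a new concavity theorem. We state the results in Section 2, give closed-form examples in Section 3, and collect the proofs in the Appendix.

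\section{Optimal federated sequential learning}

Consider $M$ sites. Site $j$ has parameter $\beta_j=(\theta^\top,\eta_j^\top)^\top\in\R^{p_j}$, where $\theta\in\R^{p_0}$ is common to all sites. Write $\beta=(\theta,\eta_1,\ldots,\eta_M)\in\R^q$. Site $j$ can sample from a finite set $\cS_j$ of strata, and $\cS$ denotes the disjoint union of these sets. Each draw from a stratum $a\in\cS_j$ gives an independent pair $(x,y)$. The law of $x$ depends on $a$ but not on $\beta$, and need not be known. Given $x$, the response has density
\[
\exp\{y\,x^\top\beta_j-b_j(x^\top\beta_j)\}
\]
with respect to a fixed measure, where $b_j$ is known and finite on $\R$, and $b_j''>0$. This covers logistic regression, Poisson regression, and normal regression with known site variances. A site with one stratum samples at random. A site whose strata are single covariate values selects design points from a candidate set. We assume throughout:
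\begin{description}
\item{\em (A1)} The covariates are bounded.
\item{\em (A2)} For each $j$, $\sum_{a\in\cS_j}E_a(xx^\top)$ is positive definite.
\end{description}

Let $J_a=E_a\{b_j''(x^\top\beta_j)xx^\top\}$. For $J\succeq0$, the information $\cI(J)$ about $\theta$ is defined by
\[
h^\top\cI(J)h=\min_g\,(h^\top,g^\top)J(h^\top,g^\top)^\top ,\qquad h\in\R^{p_0}.
\]
For nonsingular $J$, it is the inverse of the $\theta$ block of $J^{-1}$. An allocation $n\in[0,\infty)^{\cS}$ has size $|n|=\sum_an_a$ and information
\begin{equation}\label{Cn}
C(n)=\sum_{j=1}^M\cI\Big(\sum_{a\in\cS_j}n_aJ_a\Big).
\end{equation}

Fix $\alpha\in(0,1)$ and a compact convex set $K\subset\R^{p_0}$ with nonempty interior. A set $R$ has {\it size $d$} if it lies in a translate of $dK$. If $K=-K$, we admit more generally every set with $R-R\subset2dK$. Thus the unit ball admits all sets of diameter at most $2d$, including the ellipsoids of \citet{wang}, and the cube gives simultaneous intervals.

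A {\it procedure} specifies, for each $d>0$, how to choose strata one at a time from the past data and a random seed. It stops after an almost surely finite number $N$ of observations and reports a set $R$ of size $d$. It is {\it valid} if
\[
\liminf_{d\to0}P_\beta(\theta\in R)\ge1-\alpha\quad\text{for every }\beta .
\]

\subsection{The precision of an information matrix}

For $C\succ0$ let $Z_C\sim N(0,C^{-1})$, and define
\begin{equation}\label{F}
F(C)=\max_{c\in\R^{p_0}}P(Z_C+c\in K),\qquad
\Psi(C)=\sup\{t>0:F(C/t)\ge1-\alpha\}.
\end{equation}
The maximizer $c(C)$ is unique, and it is zero if $K=-K$. Put $F(C)=\Psi(C)=0$ for singular $C$. Clearly $\Psi(tC)=t\Psi(C)$. For the unit ball, $1/\Psi(C)$ is the $1-\alpha$ quantile of $\|Z_C\|^2$.

\begin{lemma}\label{add}
For every $C_0\succ0$ there are $\lambda>0$ and $G\succ0$, with $\tr(GC_0)=1$ and $\nabla\log F(C_0)=\lambda G$, such that
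\begin{equation}\label{tangent}
F(C)\le F(C_0)\{\tr(GC)\}^{\lambda}\quad\text{for all }C\succeq0 .
\end{equation}
Both $F$ and $\Psi$ are nondecreasing in the matrix order, $F(d^2C)\ge1-\alpha$ if and only if $\Psi(C)\ge d^{-2}$, and
\begin{equation}\label{super}
\Psi(C_1+\cdots+C_M)\ge\Psi(C_1)+\cdots+\Psi(C_M).
\end{equation}
\end{lemma}

Hence $\Psi$ is an information function in the sense of \citet{puk}. The lemma follows from the concavity of $s\mapsto\log F(e^{sH})$ for symmetric $H$. For $K=-K$ this is the strong (B)-inequality of \citet{cfm}, which \citet{ce} trace back to Brascamp and Lieb. The extension to nonsymmetric sets is due to \citet{ammari}. Appendix A includes a proof, because the same calculation is needed in Section 2.4.

\subsection{Local stopping and the combined estimate}

Choose shares $w_j>0$ with $\sum_jw_j=1$, and let $m=\lceil d^{-3/2}\rceil$ for $d<1$.

\noindent{\bf Pilot.} Site $j$ takes $m$ observations from each of its strata and computes the maximum likelihood estimate $\tilde\beta_j$, set to zero if it does not exist uniquely. Put $\tilde v(x)=b_j''(x^\top\tilde\beta_j)$. Let $\hat J_a$ be the pilot average of $\tilde v(x)xx^\top$ in stratum $a$, and define $\hat C(n)$ by \eqref{Cn} with $\hat J_a$ in place of $J_a$.

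\noindent{\bf Sampling.} The site chooses a probability vector $\hat\xi$ on $\cS_j$ that maximizes $\Psi\{\hat C(\xi)\}$ up to a factor $1-d$. At step $k=0,1,\ldots$ it holds $m+\lfloor k\hat\xi_a\rfloor$ fresh observations from stratum $a$. Let $\Sigma_{jk}$ be the sum of $\tilde v(x)xx^\top$ over the fresh observations. The site stops at
\begin{equation}\label{stop}
k_j=\min\big\{k:\ \Psi\{\cI(\Sigma_{jk})\}\ge w_j/d^2\ \text{ or }\ k\ge d^{-3}\big\}.
\end{equation}

\noindent{\bf Combination.} With $\Sigma_j=\Sigma_{jk_j}$, the site takes one Newton step on the fresh data,
\[
\hat\beta_j=\tilde\beta_j+\Sigma_j^{-1}\sum_ix_i\{y_i-b_j'(x_i^\top\tilde\beta_j)\},
\]
and sends $C_j=\cI(\Sigma_j)$ and the $\theta$ component $\hat\theta_j$. The server uses information weights, as is usual for heterogeneous sites \citep[see][]{gu}:
\begin{equation}\label{merge}
\bar C=\sum_jC_j,\qquad\hat\theta=\bar C^{-1}\sum_jC_j\hat\theta_j,\qquad
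R=\hat\theta+d\{K-c(d^2\bar C)\}.
\end{equation}
If some $\Sigma_j$ is singular, $R$ is empty. We call this the {\it local procedure}. Its sample size includes the pilot.

Define
\begin{equation}\label{T}
T=\inf\big\{|n|:F\{C(n)\}\ge1-\alpha\big\},
\end{equation}
and let $T_j$ be the same infimum over allocations supported on $\cS_j$. These constants depend on $\beta$.

\begin{theorem}\label{local}
The local procedure is valid, and $\lim_{d\to0}d^2E_\beta N=\sum_jw_jT_j$ for every $\beta$.
\end{theorem}

The theorem requires no relation between the information matrices of different sites.

\subsection{Adaptive sampling and the smallest sample size}

A procedure could aim at a coverage above $1-\alpha$ and abandon the study with a small probability. To account for this, let
\begin{equation}\label{Tstar}
T^*=\inf\Big\{\frac{(1-\alpha)|n|}{F\{C(n)\}}:F\{C(n)\}\ge1-\alpha\Big\},
\end{equation}
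and define $T_j^*$ in the same way for site $j$ alone. Clearly $(1-\alpha)T\le T^*\le T$. Let $f_{p_0}$ be the $\chi^2_{p_0}$ density and $t_\alpha$ its $1-\alpha$ quantile. Abandonment turns out to be useless under the following condition.
\begin{description}
\item{\em (A3)} $t_\alpha f_{p_0}(t_\alpha)\le1-\alpha$.
\end{description}
It holds whenever $\alpha\le2/(p_0+2)$. Numerically, for $\alpha=0.05$ it holds up to about $p_0=150$.

\noindent{\bf One exchange.} In the {\it coordinated procedure}, the sites send the matrices $\hat J_a$ after the pilot. The server finds a feasible $\hat n$ that solves \eqref{Tstar}, with $\hat C$ in place of $C$, up to a factor $1+d$. It abandons the study, reporting the empty set, if there is no such $\hat n$ or if $|\hat n|>1/d$. Otherwise it proceeds with probability $(1-\alpha)/F\{\hat C(\hat n)\}$, and abandons with the remaining probability. When it proceeds, it requests $m+\lfloor\hat n_a/d^2\rfloor$ fresh observations from each stratum $a$ and combines the results by \eqref{merge}. Under (A3) one can take $F\{\hat C(\hat n)\}=1-\alpha$, so that no randomization occurs.

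\noindent{\bf No exchange.} A {\it communication-free procedure} consists of $M$ sampling and stopping rules, one for each position in the federation. The rules may differ and may share a random seed. Each sees only the model and the data of the site that occupies its position. After all have stopped, the server may use all the data to form $R$. Since a site does not know what the others are like, we require validity whenever the positions are filled with independent copies of the given sites, repetitions allowed. Since the numbering of the sites is arbitrary, the cost is the total sample size $\bar N$ when the $M$ sites are placed in random order. If all positions use the same rule, $\bar N$ is simply the total sample size.

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] Every valid procedure satisfies
\[
\limsup_{d\to0}d^2E_\beta N\ge T^*\quad\text{for Lebesgue almost every }\beta .
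\]
The coordinated procedure is valid, and for it $d^2E_\beta N\to T^*$ for every $\beta$.
\item[(ii)] Every valid communication-free procedure satisfies
\[
\limsup_{d\to0}d^2E_\beta\bar N\ge\frac1M\sum_{j=1}^MT_j^*\quad\text{for Lebesgue almost every }\beta .
\]
\item[(iii)] Under {\em (A3)}, $T^*=T$ and $T_j^*=T_j$. The local procedure with $w_j=1/M$ then attains the bound in (ii) for every $\beta$. If {\em (A3)} fails, there is a normal model with $T^*<T$.
\end{itemize}
\end{theorem}

Under (A3), the smallest sample size is therefore asymptotic to $T/d^2$ with communication and to $\bar T/d^2$ without it, where $\bar T=M^{-1}\sum_jT_j$. We have $T\le\min_jT_j\le\bar T$. Further rounds of communication cannot improve on $T$, and neither preassigned roles nor shared randomness can improve on $\bar T$. An exceptional null set is unavoidable, as for superefficient estimators \citep{lecam}: a procedure can test one particular value of $\beta$ with $o(d^{-2})$ observations and stop if that value is accepted.

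In the normal case no asymptotics are needed. The next result carries the conclusion of \citet{stein} over to adaptive designs, several parameters and several sites.

\begin{theorem}\label{normal}
Suppose that the responses are normal with known variances, each stratum is a single known covariate value, and {\em (A3)} holds. Fix any $d>0$. Among procedures with coverage at least $1-\alpha$ for all $\beta$,
\[
T/d^2\le\inf\,\sup_\beta E_\beta N\le T/d^2+|\cS| .
\]
Among communication-free procedures with this coverage for every filling of the positions, the same bounds hold with $\bar N$ and $\bar T$.
\end{theorem}

\begin{remark}
By Lemma \ref{add}, the design problem \eqref{T} is convex. Let $F\{C(n)\}=1-\alpha$, and take $G$ at $C_0=C(n)$. The argument of Lemma C1 in the Appendix shows that $n$ is optimal if and only if $\tr\{GC(n')\}\le|n'|/|n|$ for every allocation $n'$ supported on a single site. Each site can thus check optimality from one $p_0\times p_0$ matrix.
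\end{remark}

\subsection{One-sided and unbounded requirements}

For simultaneous one-sided bounds, $K$ is a shifted orthant and the translation in \eqref{F} makes the problem vacuous. The relevant quantity is then $F_0(C)=P(Z_C\in K)$. Without translation, the (B)-inequality fails for nonsymmetric sets \citep{nayar}. \citet{fogarty} used the inequality of \citet{ehrhard} to compare such probabilities for ordered covariance matrices above the level $1/2$. Local stopping needs more, because the matrices of different sites are not ordered.

\begin{theorem}\label{concave}
Let $K\ne\R^{p_0}$ be any closed convex set with $0$ in its interior. The set $\{C\succ0:F_0(C)\ge5/6\}$ is convex, and $F_0$ is concave on it. Consequently, if $\alpha\le1/6$, then \eqref{super} and Theorem \ref{local} hold with $F_0$ in place of $F$ and with $c(C)=0$.
\end{theorem}

The (B)-inequality gives only log-concavity. To our knowledge, concavity of the probability itself above a dimension-free level is new even for symmetric sets.

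\begin{remark}
The level $5/6$ cannot be replaced by any $\pi\in(0,1/2)$. Let $K=\{x:\max_ix_i\le1\}$, with $p_0$ so large that $F_0(2I)<\pi$. Take $C_0^{-1}=I+\sigma^2\mathbf 1\mathbf 1^\top$, with $\sigma$ so large that $F_0(C_0)>\pi$. Then $F_0\{t(2I-C_0)\}\to1$ as $t\to\infty$. The combination of $C_0$ and $t(2I-C_0)$ with weights $1-1/t$ and $1/t$ tends to $2I$, so $\{F_0\ge\pi\}$ is not convex.
\end{remark}

\section{Numerical examples}

The following values come from closed formulas. In each example $K$ is the unit ball, $\alpha=0.05$, and every site has one stratum.

\noindent{\bf Unequal sites.} Let $p_0=1$ and $M=2$, with variances per observation $1$ and $9$. Then $T=3.84$ and $\bar T=19.2$. With equal shares and its prediction constraint inactive, the rule of \citet{wang} also uses about $19.2/d^2$ observations. However, it weights two equally precise estimates by their sample proportions, $0.1$ and $0.9$. This inflates the variance by $1.64$, and the limiting coverage is $2\Phi(1.96/\sqrt{1.64})-1=0.874$. The weights in \eqref{merge} give $0.95$.

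\noindent{\bf Unequal directions.} Suppose all sites have the same covariance per observation, with eigenvalues $\mu_1\ge\cdots\ge\mu_{p_0}$. Then $T=\bar T$ is the $0.95$ quantile of $\sum_i\mu_iZ_i^2$ for independent standard normal $Z_i$. The largest-eigenvalue rule has constant $\mu_1t_\alpha$. As $\mu_2/\mu_1\to0$, the ratio $\mu_1t_\alpha/T$ tends to $1.56$, $2.88$ and $6.17$ for $p_0=2$, $5$ and $14$.

\noindent{\bf Complementary sites.} Let two sites have information ${\rm diag}(1,\varepsilon)$ and ${\rm diag}(\varepsilon,1)$ per observation. By symmetry and concavity the equal split is optimal, so $T=11.98/(1+\varepsilon)$, whereas $\bar T\ge3.84/\varepsilon$. For $\varepsilon=0.01$, every valid communication-free procedure needs at least $32$ times as many observations as the coordinated one. The loss is unbounded even when the sites are equally good on their own.

\section{Discussion and conclusion}

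Dividing the required precision into local shares is optimal for sites that cannot communicate, provided that precision is measured by $\Psi$ and the estimates are weighted by their information. Under (A3), isolation costs exactly the factor $\bar T/T$, and one exchange of pilot matrices removes this cost.

The asymptotic results keep $M$ and $p_0$ fixed. They assume that the strata are not exhausted, and they do not include a constraint on prediction accuracy. When (A3) fails, our two bounds without communication can differ, by at most the factor $1-\alpha$. For unbounded $K$ we prove validity but no lower bound, and we have not determined the best level in Theorem \ref{concave}, which lies between $1/2$ and $5/6$.

\section*{Appendix}
\section*{Proofs of main results}

Write $p=p_0$, and let $\gamma$ be the standard normal law on $\R^p$. The univariate normal distribution function and density are $\Phi$ and $\varphi$. Norms are Euclidean for vectors and Hilbert--Schmidt for matrices, unless stated otherwise.

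\subsection*{A. Gaussian inequalities}

\noindent{\bf Lemma A1.} {\it Let $K$ be closed and convex with $P=\gamma(K)>0$. Let $X$ have law $\gamma$ conditioned on $K$, and put $\mu=EX$ and $D=I-EXX^\top$.
\begin{itemize}
\item[(a)] Every polynomial $f$ satisfies $\var f(X)\le\frac12\|E\nabla f\|^2+\frac12E\|\nabla f\|^2$.
\item[(b)] There is a matrix $\Theta$ with $0\preceq\Theta\preceq D+2\mu\mu^\top$ and $\tr\Theta\le2\log(1/P)$ such that, for all symmetric $H$ and real $\tau$,
\begin{equation}\label{var}
\var(X^\top HX)\le2\tr H^2-\tr\{H^2(3D-\Theta)\}-2\tau\tr\{H(D-\Theta)\}+\tau^2\tr\Theta .
\end{equation}
\end{itemize}}

Part (a) is the $L^2$ argument of \citet{cfm}. The new points are the terms in $\tau$ and the dimension-free bound on $\tr\Theta$. The latter uses a change of variables in the manner of \citet{tal}.

\medskip\noindent{\bf Proof.} {\it Step 1: smoothing.} Let $u_k$ be $k$ times the convolution of ${\rm dist}(\cdot,K)$ with a smooth probability density supported in the ball of radius $k^{-2}$. It is smooth, convex and nonnegative, and it tends to $0$ on $K$ and to $\infty$ off $K$. Put $W=u_k^2$ and $P_k=\int e^{-W}d\gamma$. In Steps 1--4, $E$, $\mu$ and $D$ refer to the law $P_k^{-1}e^{-W}\gamma$. By dominated convergence, $P_k\to P$, all moments converge to those of $X$, and $\varepsilon_k=2EW\to0$.

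Let $L=\Delta-(x+\nabla W)\cdot\nabla$. Since $W$ is convex, the following facts are standard \citep[Sections 3.2 and 4.8]{bgl}:
\begin{itemize}
\item the Poincar\'e inequality $\var h\le E\|\nabla h\|^2$ holds;
\item $e^{tL}$ multiplies Lipschitz constants by at most $e^{-t}$;
\item $L(C_c^\infty)$ is dense in the mean-zero subspace of $L^2$;
\item for $w\in C_c^\infty$, $E(Lw)^2=E\{\|\nabla^2w\|^2+\|\nabla w\|^2+\nabla w^\top\nabla^2W\nabla w\}$.
\end{itemize}
Let $\langle g,h\rangle_1=E(gh+\nabla g\cdot\nabla h)$ be the inner product of the Sobolev space $H^1$, summed over components for vector fields. The last two facts give
\begin{equation}\label{dual}
\var f=\sup_{Y=\nabla w,\ w\in C_c^\infty}\big\{2E\nabla f\cdot Y-\|Y\|_1^2-EY^\top\nabla^2W\,Y\big\}.
\end{equation}
The Poincar\'e inequality gives $\|h\|_1^2\ge(Eh)^2+2\var h$, and hence
\begin{equation}\label{half}
2E(gh)-\|h\|_1^2\le(Eg)^2+\tfrac12\var g=\tfrac12(Eg)^2+\tfrac12Eg^2 .
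\end{equation}
Applying this to each component in \eqref{dual} and letting $k\to\infty$ proves (a).

{\it Step 2: the matrix $\Theta$.} Let $\psi=(1-L)^{-1}x=\int_0^\infty e^{-t}e^{tL}x\,dt$, componentwise. For each unit vector $e$, the function $e\cdot\psi$ is $\frac12$-Lipschitz, so $\psi$ is $\frac12$-Lipschitz. Also $\langle\psi_i,h\rangle_1=E(x_ih)$ for $h\in H^1$. Put $\zeta=x-2\psi$. Every $H^1$ vector field $Y$ then satisfies
\begin{equation}\label{stein}
\langle\zeta,Y\rangle_1=E({\rm div}\,Y-x\cdot Y).
\end{equation}
Let $Q$ and $\Theta$ be the Gram matrices of $(\psi_i)$ and $(\zeta_i)$ in $H^1$. Expanding the inner products gives
\begin{equation}\label{gram}
4Q=2I-3D+\Theta,\qquad 2\langle\psi_i,\zeta_l\rangle_1=(D-\Theta)_{il}.
\end{equation}
Taking $g=e\cdot x$ and $h=e\cdot\psi$ in \eqref{half} yields $2Q\preceq I-D+\mu\mu^\top$. This is $\Theta\preceq D+2\mu\mu^\top$.

{\it Step 3: the trace of $\Theta$.} The map $x\mapsto x+\zeta(x)=2x-2\psi(x)$ is Lipschitz and injective. The eigenvalues $z$ of $\nabla\zeta=I-2\nabla\psi$ have nonnegative real part, because $2\nabla\psi$ has operator norm at most one. Hence $\log|1+z|\ge\log(1+{\rm Re}\,z)\ge{\rm Re}\,z-|z|^2/2$. Summing, and using Schur's inequality $\sum|z|^2\le\|\nabla\zeta\|^2$, we get
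\[
\log|\det(I+\nabla\zeta)|\ge{\rm div}\,\zeta-\tfrac12\|\nabla\zeta\|^2 .
\]
By the change of variables formula, $W\ge0$, Jensen's inequality, and \eqref{stein} with $Y=\zeta$,
\begin{align*}
1&\ge\int e^{-x\cdot\zeta-\|\zeta\|^2/2}\,|\det(I+\nabla\zeta)|\,d\gamma\\
&\ge P_k\exp\big\{E({\rm div}\,\zeta-x\cdot\zeta)-\tfrac12\|\zeta\|_1^2\big\}=P_k\exp(\tfrac12\tr\Theta).
\end{align*}

{\it Step 4: the variance.} For $Y=\nabla w$, the identity $ELw=0$ and \eqref{stein} give $\langle\zeta,Y\rangle_1=E\nabla W\cdot Y$. We have $\nabla W=2u_k\nabla u_k$ and $\nabla^2W\succeq2\nabla u_k\nabla u_k^\top$. The Cauchy--Schwarz inequality therefore gives $\langle\zeta,Y\rangle_1^2\le\varepsilon_kEY^\top\nabla^2W\,Y$, and so
\[
EY^\top\nabla^2W\,Y\ge2\tau\langle\zeta,Y\rangle_1-\tau^2\varepsilon_k .
\]
For $f=x^\top Hx$ we have $E\nabla f\cdot Y=\langle2H\psi,Y\rangle_1$. Thus \eqref{dual} gives
\[
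\var f\le\|2H\psi-\tau\zeta\|_1^2+\tau^2\varepsilon_k .
\]
By \eqref{gram}, the squared norm equals the right side of \eqref{var}. The matrices $\Theta$ are bounded by Step 3, so we may let $k\to\infty$ along a subsequence on which they converge. \hfill$\square$

\medskip\noindent{\bf Proof of Lemma \ref{add}.}
When $K$ is bounded, the covariance of $X$ in Lemma A1 is strictly smaller than $I$. Indeed, (a) implies $\var f\le E\|\nabla f\|^2$. Suppose equality held for $U=e\cdot(X-\mu)$, with $\|e\|=1$. Perturbing $U$ by a small multiple of $U^l$ would give $EU^{l+1}=lEU^{l-1}$ for all $l\ge1$. These are the normal moments, which a bounded variable cannot have.

After an affine change of variables, it follows that $c\mapsto\log P(Z_C+c\in K)$ has a negative definite Hessian everywhere. It tends to $-\infty$ at infinity. Hence $c(C)$ is unique, and $c(C)$ and $F(C)$ are smooth for $C\succ0$ by the implicit function theorem. Since $F(C)\le{\rm vol}(K)\det(C/2\pi)^{1/2}$, $F$ is also continuous at singular matrices.

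Replacing $K$ by $C_0^{1/2}\{K-c(C_0)\}$, we may assume that $C_0=I$ and $c(I)=0$. The first-order condition for $c$ then says that $\mu=0$. For symmetric $H$ put $v_s=e^{sH}c(e^{sH})$ and $\Lambda(s)=\log F(e^{sH})$. Up to a constant,
\[
\Lambda(s)=\frac s2\tr H-\frac12v_s^\top e^{-sH}v_s+\log\int_K\exp\Big(v_s\cdot x-\frac12x^\top e^{sH}x\Big)dx .
\]
Let $v$ be the derivative of $v_s$ at $0$. Since $v_0=\mu=0$, we obtain $\Lambda'(0)=\frac12\tr(HD)$ and, by Lemma A1(a),
\[
\Lambda''(0)=\var(v\cdot X-\tfrac12X^\top HX)-\|v\|^2-\tfrac12E\|HX\|^2\le0 .
\]
The same calculation for a translate of $e^{sH/2}K$ gives $\Lambda''(s)\le0$ for all $s$. Put $\lambda=\frac12\tr D$ and $G=D/\tr D\succ0$. Taking $H=\log C$ and applying Jensen's inequality in an eigenbasis of $C$, we get
\[
\log F(C)-\log F(I)\le\lambda\tr(G\log C)\le\lambda\log\tr(GC).
\]
This is \eqref{tangent}, which is trivial for singular $C$.

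If $C\preceq C_0$ then $\tr(GC)\le1$, so $F$ and $\Psi$ are nondecreasing. For $C\succ0$, $F(tC)$ increases strictly and continuously from $0$ to $1$, which gives the stated equivalence. Finally, let $C=\sum_jC_j\succ0$ and take $G$ at $C_0=C/\Psi(C)$, where $F(C_0)=1-\alpha$. By \eqref{tangent}, $\Psi(C_j)\le\tr(GC_j)$. Summing gives \eqref{super}, because $\tr(GC)=\Psi(C)$. If $C$ is singular, both sides of \eqref{super} vanish. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{concave}.}
We first compute derivatives at a matrix where $P=F_0\ge1/2$. By a linear change of variables, take this matrix to be $I$. Ehrhard's inequality states that $g(y)=\Phi^{-1}\{\gamma(K-y)\}$ is concave. At $y=0$, the gradient and Hessian of $\gamma(K-y)$ are $P\mu$ and $-PD$. Hence $\nabla^2g(0)\preceq0$ reads
\begin{equation}\label{ehr}
D\succeq\kappa\mu\mu^\top,\qquad\kappa=z\Phi(z)/\varphi(z),\quad z=\Phi^{-1}(P).
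\end{equation}
Let $\phi(s)=F_0(I+sH)$ and $A=\tr(HD)$. Direct differentiation gives
\[
2\phi'(0)/P=A,\qquad 4\phi''(0)/P=A^2+\var(X^\top HX)-2\tr H^2 .
\]
In particular $\phi'(0)\ge0$ if $H\succeq0$. So $F_0$ cannot decrease when $C$ increases from a point where $F_0>1/2$, as in \citet{fogarty}.

Now let $P\ge5/6$. Then $z>0.96$ and $\varphi(z)<0.252$, so $\kappa>3$. Lemma A1(b) and \eqref{ehr} give $\Theta\preceq\frac53D$, hence $3D-\Theta\succeq\frac45\Theta$. Also $\tr\Theta\le2\log(6/5)<4/9$. Since $2\tau H-\frac45H^2\preceq\frac54\tau^2I$, inequality \eqref{var} yields
\[
4\phi''(0)/P\le A^2-2\tau A+\tfrac94\tau^2\tr\Theta\le(A-\tau)^2 .
\]
Taking $\tau=A$ shows that the Hessian of $F_0$ is negative semidefinite wherever $F_0\ge5/6$.

Next let $F_0(C_0),F_0(C_1)\ge5/6$, and let $C_s$, $0\le s\le1$, be the segment between them. For every $C\succ0$, $F_0(tC)=P(Z_C\in\sqrt tK)$ increases strictly to $1$ in $t$. If $\min_sF_0(C_s)<5/6$, there is thus $t>1$ with $\min_sF_0(tC_s)=5/6$. Then $s\mapsto F_0(tC_s)$ is concave, so its minimum is at an endpoint, where it exceeds $5/6$. This contradiction proves convexity of the set, and concavity follows.

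Finally let $\alpha\le1/6$ and define $\Psi$ from $F_0$, with $\Psi=0$ at singular matrices. As $K$ lies in a half-space, $\lim_{t\to0}F_0(tC)\le1/2$. So $0<\Psi(C)<\infty$ for $C\succ0$, and $\Psi$ is nondecreasing. For nonsingular $C_j$, the matrices $C_j/\Psi(C_j)$ lie in the convex set $\{F_0\ge1-\alpha\}$. Averaging them with weights proportional to $\Psi(C_j)$ gives \eqref{super}, and singular terms are added by monotonicity. These are the only properties of $\Psi$ used in the proof of Theorem \ref{local}. \hfill$\square$

\subsection*{B. Proofs of Theorem \ref{local} and the upper bound in Theorem \ref{main}}

The nearly optimal designs can be chosen from a countable set of directions, so they are measurable. Fix $\beta$ and $\rho>1$. Let $\cE$ be the event that the following hold at every site:
\begin{itemize}
\item $\tilde v(x)/b_j''(x^\top\beta_j)\in[1/\rho,\rho]$ for all covariate values;
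\item for each stratum $a$, the matrix $\hat J_a$ lies between $J_a/\rho$ and $\rho J_a$, and so does the average of $\tilde v(x)xx^\top$ over the first $l$ fresh observations, for every $l\ge m$.
\end{itemize}
Then $P(\cE^c)=O(e^{-cm})$ for some $c>0$, and $\tilde\beta_j-\beta_j=O_p(m^{-1/2})$. To see this, note that the covariates of stratum $a$ are bounded and lie in the range of $J_a$, so Hoeffding's inequality controls the averages of $b_j''(x^\top\beta_j)xx^\top$. The pilot log likelihood is concave. Outside an exponentially small event, its negative Hessian is at least $c'mI$ on the unit ball about $\beta_j$. If also its score $U$ at $\beta_j$ has $\|U\|<c'm/2$, then $\|\tilde\beta_j-\beta_j\|\le2\|U\|/(c'm)$. Both claims follow, since $U$ is a sum of independent centered vectors with bounded exponential moments.

Both procedures have $N=O(d^{-3})$, so $\cE^c$ does not contribute to the limit of $d^2EN$.

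\noindent{\it Sample sizes.} Consider the local procedure on $\cE$. Let $n$ be the fresh allocation of site $j$ at step $k$, so that $n\ge k\hat\xi$ and $|n|\le k+m|\cS_j|$. The supremum of $\Psi\{C(\xi)\}$ over probability vectors on $\cS_j$ is $1/T_j$. Monotonicity and homogeneity of $\cI$ and $\Psi$ give
\[
(1-d)\rho^{-3}k/T_j\le\Psi\{\cI(\Sigma_{jk})\}\le\rho|n|/T_j .
\]
For small $d$, the site therefore stops by the first condition in \eqref{stop}, and its sample size $N_j$ satisfies
\[
w_jT_j/\rho\le d^2N_j\le\rho^3w_jT_j+o(1).
\]
For the coordinated procedure, $C(n)/\rho\preceq\hat C(n)\preceq\rho C(n)$ for all $n$ on $\cE$. Replacing $n$ by $\rho n$ shows that the estimated value of \eqref{Tstar} lies in $[T^*/\rho,\rho T^*]$. Given the pilot, $d^2EN$ equals this value up to $o(1)$. Letting $\rho\downarrow1$ proves both limits.

\noindent{\it Coverage.} Condition on the pilots, the seed and all fresh covariates, and suppose the study is not abandoned. The sample sizes and the $\Sigma_j$ are then fixed, and the errors $\epsilon_i=y_i-b_j'(x_i^\top\beta_j)$ are independent and centered. Let $L_j$ extract the $\theta$ component. A Taylor expansion gives
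\[
\bar C^{1/2}(\hat\theta-\theta)=\sum_ig_i(\epsilon_i+r_i),\qquad g_i=\bar C^{-1/2}C_jL_j\Sigma_j^{-1}x_i,
\]
where the sum is over all fresh observations, $j$ is the site of observation $i$, and $\max_i|r_i|=O_p(1/m)$. On $\cE$,
\[
\sum_i\tilde v(x_i)g_ig_i^\top=I,\qquad\|g_i\|^2\le x_i^\top\Sigma_j^{-1}x_i=O(1/m).
\]
Hence $\|\sum_ig_ir_i\|^2\le\sum_ir_i^2/\tilde v(x_i)=O_p(d^{-2}m^{-2})=o_p(1)$. The $\epsilon_i$ have bounded third moments, and $\var(\epsilon_i)/\tilde v(x_i)\to1$ uniformly in probability. By Lyapunov's theorem, the conditional law of $\bar C^{1/2}(\hat\theta-\theta)$ tends to $\gamma$ in probability. Weak convergence to $\gamma$ is uniform over convex sets \citep{rao}. The conditional coverage is therefore $F(d^2\bar C)+o_p(1)$.

For the local procedure, \eqref{super} and \eqref{stop} give $\Psi(\bar C)\ge d^{-2}$ on $\cE$, so $F(d^2\bar C)\ge1-\alpha$. For the coordinated procedure, $d^2\bar C\succeq\rho^{-2}\hat C(\hat n)$ on $\cE$. Thus $F(d^2\bar C)$ falls short of $F\{\hat C(\hat n)\}$ by at most the total variation distance between $N(0,\rho^2I)$ and $\gamma$. Multiplying by the probability of proceeding and letting $\rho\downarrow1$ proves validity. \hfill$\square$

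\subsection*{C. Proofs of the lower bounds}

Regard the covariates and the $J_a$ as objects in $\R^q$, by padding with zeros. The minimization defining $\cI$ separates over the $\eta_j$, so $C(n)=\cI(\sum_an_aJ_a)$. Also $\sum_aJ_a\succ0$ by (A2).

If $\theta$ is normal with any mean and precision matrix $C$, every fixed set $R$ of size $d$ satisfies
\begin{equation}\label{size}
P(\theta\in R)\le F(d^2C).
\end{equation}
For subsets of translates of $dK$, this is the definition of $F$. If $K=-K$ and $R-R\subset2dK$, let $R'$ be the closed convex hull of $R-E\theta$. Log-concavity and symmetry of the centered normal law give $P(Z_C\in R')\le P\{Z_C\in(R'-R')/2\}\le P(Z_C\in dK)$.

\medskip\noindent{\bf Lemma C1.} {\it The infima $T$ and $T^*$ are attained, and for some $\lambda\in(0,1]$,
\begin{equation}\label{line}
F\{C(n)\}\le\ell(|n|)\ \text{ for all }n,\qquad\ell(t)=(1-\alpha)\{1+\lambda(t/T^*-1)\}.
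\end{equation}
Under {\em (A3)}, $T^*=T$. If {\em (A3)} fails, $K$ is the unit ball and $C(n)=|n|I$, then $T^*<T$.}

\medskip\noindent{\bf Proof.} Let $\cD$ be the set of $C\succeq0$ with $C\preceq C(\xi)$ for some probability vector $\xi$ on $\cS$. This inequality is equivalent to ${\rm diag}(C,0)\preceq\sum_a\xi_aJ_a$, so $\cD$ is compact and convex. By monotonicity, $(|n|,C(n))$ may be replaced in \eqref{T} and \eqref{Tstar} by $(t,C)$ with $C\in t\cD$. Both infima are then attained by compactness.

Let $(t_0,C_0)$ solve either problem. Then $C_0$ maximizes $F$ on $t_0\cD$. Take $\lambda$ and $G$ at $C_0$. The first-order condition is $\tr(GC)\le1$ on $t_0\cD$, so \eqref{tangent} gives
\begin{equation}\label{power}
F\{C(n)\}\le F(C_0)(|n|/t_0)^\lambda\quad\text{for all }n.
\end{equation}

Consider first a solution of \eqref{Tstar}. The derivative of $\log F(tC_0)$ with respect to $\log t$ is $\lambda$ at $t=1$. Optimality under rescaling therefore forces $\lambda\le1$, and $\lambda=1$ unless $F(C_0)=1-\alpha$. In both cases the right side of \eqref{power} equals $(1-\alpha)(|n|/T^*)^\lambda$, which is at most $\ell(|n|)$.

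Consider next a solution of \eqref{T}, for which $F(C_0)=1-\alpha$. By the proof of Lemma \ref{add}, $2(1-\alpha)\lambda=\int_{K'}(p-\|x\|^2)d\gamma$ for a set $K'$ of measure $1-\alpha$. Among such sets, the centered ball maximizes the integral. Its value is $2t_\alpha f_p(t_\alpha)$, because $\{2tf_p(t)\}'=(p-t)f_p(t)$. Thus (A3) gives $\lambda\le1$. Then \eqref{power} gives $F\{C(n)\}\le(1-\alpha)|n|/T$ for $|n|\ge T$, so $T^*=T$. For the unit ball and $C(n)=|n|I$, $K'$ is a centered ball. If (A3) fails, then $\lambda>1$, and a small increase of $|n|$ shows that $T^*<T$. \hfill$\square$

The Cauchy--Schwarz inequality bounds the same integral by $\{2p\alpha(1-\alpha)\}^{1/2}$. This shows that $\alpha\le2/(p+2)$ implies (A3).

\medskip\noindent{\bf Lemma C2.} {\it Fix $\beta^\circ\in\R^q$, and let $E_s$ denote expectation when $\beta$ has the prior $N(\beta^\circ,s^2I)$. For all sufficiently large $B$, every valid procedure satisfies
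\[
\liminf_{s\to0}\,\liminf_{d\to0}E_s\min(d^2N,B)\ge T^*(\beta^\circ).
\]}

\noindent{\bf Proof.} Evaluate $J_a$, $T^*$ and $\ell$ at $\beta^\circ$, and take $B$ with $\ell(B)\ge1$. Fix $\rho>1$. Choose $r>0$ so that $b_j''(x^\top\beta)/b_j''(x^\top\beta^\circ)\in[1/\rho,\rho]$ for all covariate values whenever $\|\beta-\beta^\circ\|\le2r$. Take $s$ so small that $\delta=qs^2/r^2<1$.

The selection rule, the stopping rule and the covariate laws contribute no factor involving $\beta$ to the likelihood. Hence the posterior density at the stopping time is proportional to $e^{-V}$, where
\[
V(\beta)=\frac{\|\beta-\beta^\circ\|^2}{2s^2}-\sum_{i\le N}\{y_ix_i^\top\beta-b_{j(i)}(x_i^\top\beta)\}
\]
and $j(i)$ is the site of observation $i$. Let $\beta^*$ be the minimizer of $V$, and put $A=\nabla^2V(\beta^\circ)$. Integration by parts and $\nabla^2V\succeq s^{-2}I$ give
\[
q=E_s\{\nabla V(\beta)\cdot(\beta-\beta^*)\mid{\rm data}\}\ge s^{-2}E_s(\|\beta-\beta^*\|^2\mid{\rm data}).
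\]
So the ball $\|\beta-\beta^*\|\le r$ has posterior mass at least $1-\delta$. Also $E_s\|\beta^*-\beta^\circ\|^2\le4qs^2$, so $\|\beta^*-\beta^\circ\|\le r$ with probability at least $1-4\delta$.

On the latter event, $A/\rho\preceq\nabla^2V\preceq\rho A$ throughout this ball. Since $A\succeq s^{-2}I$, the law $N\{\beta^*,(\rho A)^{-1}\}$ gives the ball mass at least $1-\delta$. Therefore
\[
\int e^{-V}d\beta\ge(1-\delta)e^{-V(\beta^*)}\det(\rho A/2\pi)^{-1/2}.
\]
On the ball, the posterior density is thus at most $\rho^q/(1-\delta)$ times the density of $N(\beta^*,\rho A^{-1})$. Under this normal law, $\theta$ has precision $\cI(A)/\rho$. By \eqref{size} and monotonicity of $F$,
\begin{equation}\label{post}
P_s(\theta\in R)\le E_sF\{\cI(d^2A)\}+5\delta+\frac{\rho^q}{1-\delta}-1 .
\end{equation}

Let $N_a$ be the number of observations from stratum $a$. Their covariates form an initial segment of an independent and identically distributed sequence. By the strong law of large numbers, the partial sums of $b_j''(x^\top\beta^\circ)xx^\top-J_a$ along this sequence are $o_p(d^{-2})$, uniformly over lengths up to $B/d^2$. Since $s$ is fixed and $\sum_aJ_a\succ0$, on $\{d^2N\le B\}$ we have
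\[
d^2A\preceq\sum_a\{d^2N_a+o_p(1)\}J_a .
\]
By \eqref{line}, $F\{\cI(d^2A)\}\le\ell(d^2N)+o_p(1)$ on this event. On its complement, $F\le1\le\ell(B)$. Since $F$ is bounded and $\ell$ is affine and nonnegative,
\[
E_sF\{\cI(d^2A)\}\le\ell\{E_s\min(d^2N,B)\}+o(1).
\]
By validity and Fatou's lemma, $\liminf_{d\to0}P_s(\theta\in R)\ge1-\alpha=\ell(T^*)$. In \eqref{post}, let $d\to0$, then $s\to0$, and then $\rho\downarrow1$. The result follows because $\ell$ is strictly increasing. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{main}.}
For the lower bound in (i), put $h_d(\beta)=E_\beta\min(d^2N,B)$ and $h(\beta)=\limsup_{l\to\infty}h_{1/l}(\beta)$. These functions are bounded by $B$. By the reverse Fatou lemma and Lemma C2, $\liminf_{s\to0}E_sh(\beta)\ge T^*(\beta^\circ)$ for large $B$. Almost every $\beta^\circ$ is a Lebesgue point of $h$ for all integers $B$, and at such a point $E_sh(\beta)\to h(\beta^\circ)$. Since $h\le\limsup_{d\to0}d^2E_\beta N$, the bound follows.

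For (ii), let $N_{jk}$ be the number of observations that the rule in position $k$ takes when site $j$ occupies that position. Its law depends only on $\beta_j$, and not on the occupants of the other positions. Hence
\begin{equation}\label{copy}
E_\beta\bar N=\frac1M\sum_{j=1}^ME_{\beta_j}N^{(j)},\qquad N^{(j)}=\sum_{k=1}^MN_{jk}.
\end{equation}
Now fill all positions with independent copies of site $j$, with the same $\beta_j$, and run the rules one after another. This is a valid procedure for the model consisting of site $j$ alone, and its sample size is $N^{(j)}$. Under the prior $N(\beta^\circ,s^2I)$, $\beta_j$ has law $N(\beta_j^\circ,s^2I)$. Lemma C2 therefore applies to each $j$, with the bound $T_j^*$. Repeating the argument for (i) with
\[
h_d(\beta)=\frac1M\sum_jE_{\beta_j}\min(d^2N^{(j)},B)\le d^2E_\beta\bar N
\]
proves (ii). Part (iii) follows from Lemma C1 and Theorem \ref{local}. \hfill$\square$

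\medskip\noindent{\bf Proof of Theorem \ref{normal}.}
Here the $J_a$ do not depend on $\beta$. Under the prior $N(0,s^2I)$, the posterior is exactly normal, with precision
\[
s^{-2}I+\sum_aN_aJ_a\preceq\sum_a(N_a+cs^{-2})J_a
\]
for a constant $c$. By \eqref{size} and \eqref{line}, $1-\alpha\le\ell(d^2E_sN+cd^2|\cS|s^{-2})$. Since $T^*=T$, we get $\liminf_{s\to\infty}E_sN\ge T/d^2$. Applying this to each $N^{(j)}$ and using \eqref{copy} gives $\liminf_{s\to\infty}E_s\bar N\ge\bar T/d^2$. These are the lower bounds.

For the upper bounds, let $n$ attain $T$ and take $\lceil n_a/d^2\rceil$ observations from stratum $a$. Without communication, let $n^{(j)}$ attain $T_j$, and let site $j$ take $\lceil n_a^{(j)}/(Md^2)\rceil$ observations from stratum $a$. The weighted least squares estimate of $\theta$ is exactly normal, with a precision matrix $\bar C$ that satisfies $\Psi(\bar C)\ge d^{-2}$. In the second case this follows from \eqref{super}, for every filling of the positions. The set $R$ in \eqref{merge} therefore has coverage at least $1-\alpha$, and rounding adds at most $|\cS|$ observations. \hfill$\square$

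\end{document}
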